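\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[scale=.8]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\K{\mathbb{K}}
\def\cQ{\mathcal{Q}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\one{\mathbf{1}}
\renewcommand{\epsilon}{\varepsilon}

\title{Undecidability of the identification problem of a positive step function by the ratio of Laplace transforms of its powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Yuan and Zhao proved that a right analytic function $p$ of exponential order with $p(0)=1$ and $p\ge1$ is identified, among positive right analytic functions, by the ratio of the Laplace transforms of two of its powers. We show that if the bound $p\ge 1$ is lowered by any amount, then no algorithm can tell which functions are identified. For any two distinct positive integer powers and any $a\in(0,1)$, we attach to each Turing machine a step function $p>a$ with finitely many steps, rational values and algebraic jump points. It is identified among positive functions exactly when the machine does not halt. For rational jump points, deciding non-identification is NEXP-hard. For step functions specified by their ratio, we also find the exact border between universal identification and undecidability in a two-parameter family of range conditions.
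\end{abstract}

\noindent\textit{Key words:} Identification problem, Laplace transform, Step function, Undecidability, Wang tiles

\section{Introduction}
A measurable function $p:[0,\infty)\to\R$ of exponential order is determined, outside a null set, by its Laplace transform
\[\widehat p(\lambda)=\int_0^\infty e^{-\lambda t}p(t)\,dt .\]
Less information is carried by the ratio
\[H_{n,m}(p,\lambda):=\frac{\widehat{p^n}(\lambda)}{\widehat{p^m}(\lambda)},\]
where $n,m$ are distinct positive integers and $\lambda$ is large. We say that $p$ is \emph{identified in a class $\cQ$} if every $q\in\cQ$ with
\begin{equation}\label{eq:HH}
H_{n,m}(p,\cdot)=H_{n,m}(q,\cdot)
\end{equation}
equals $p$ almost everywhere. For right continuous $p$ and $q$, this is equality at every point.

The problem comes from auctions with unobserved heterogeneity, where $p$ is a distribution function and the ratio is obtained from the laws of two order statistics, see \cite[Section 3]{KY} and, for the background, \cite{CLX,LX}. Konstantopoulos and Yuan \cite{KY} proved identification within the class of non-decreasing, right analytic c\`adl\`ag functions that are non-negative and do not vanish on $(0,\infty)$. They conjectured an extension to c\`adl\`ag functions. Hu, Yuan and Zhao \cite{HYZ} disproved that conjecture, and replaced monotonicity by conditions on the ranges of the functions. Let $n>m$ and $x_0=(m/n)^{1/(n-m)}$. By \cite[Theorem 2.1]{HYZ}, if $p,q$ are right analytic and of exponential order, with $p(0)=1$, then \eqref{eq:HH} implies $p=q$ under either of the conditions
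\begin{align}
&p(t)>x_0\ \text{ and }\ q(t)\ge x_0\quad\text{for all }t>0,\label{eq:c1}\\
&p(t)\ge1\ \text{ and }\ q(t)>0\quad\text{for all }t>0.\label{eq:c2}
\end{align}
The proof examines the first point at which $p$ and $q$ differ. The counterexamples in \cite{HYZ} show that these conditions cannot simply be deleted. They leave room for a finer criterion which describes all identified functions, at least in a class as simple as that of step functions, see \cite[Remark 2.2]{HYZ}.

This paper shows that there is no effective criterion of this kind. Firstly, we relax \eqref{eq:c2} by allowing $p$ to lie slightly below $1$ on a single interval, and prove that identification becomes undecidable for step functions with finitely many steps and algebraic jump points. Secondly, we give an unconditional complexity lower bound for rational jump points. Thirdly, we treat the range conditions between \eqref{eq:c1} and \eqref{eq:c2}, with the ratio as the input. As far as we know, the algorithmic side of the problem has not been studied before. Our examples are not monotone, so they say nothing about distribution functions.

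The combinatorial part of the proof adapts known ideas. The simulation of machines by tiles goes back to the work of Wang \cite{Wang} and Berger \cite{Berger}; see \cite{Furer} for the complexity of bounded tiling problems. The use of a two-colouring to force a computation to start is taken from Brandt et al.\ \cite[Section 6]{Brandt}, and a related undecidability theorem is in \cite[Section 8.3]{GJKS}. Linear constraints on translates of Boolean functions are used for undecidability in \cite{GT}. The new step is to make equation \eqref{eq:HH} enforce such constraints, in such a way that every set obeying them gives a solution on the whole half-line.

The following assumptions are in force throughout.

\medskip
{\bf Assumption 1}: {\it The integers $n>m\ge1$ are arbitrary but fixed.}

They are not part of the input of any algorithm. In particular, our results apply to $n=2$, $m=1$.

\medskip
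{\bf Assumption 2}: {\it The functions $p,q$ are positive, measurable and of exponential order, and $p(0)=1$.}

Positivity is the requirement on $q$ in \eqref{eq:c2}. It rules out delays of $p$, as well as pairs such as $p=1$, $q=\one_{[0,1]}$. The value of $p(0)$ is a normalisation.

\medskip
For $b\ge0$, let $\cQ_b$ be the class of measurable functions $q:[0,\infty)\to(b,\infty)$ of exponential order. A \emph{step function} is right continuous and piecewise constant, with finitely many jumps in each bounded interval. It is therefore right analytic and c\`adl\`ag. It is \emph{finite} if it has finitely many jumps in all. We put $\K=\Q(2^{1/3})$, and represent an element of $\K$ by its three rational coordinates.

A \emph{machine} is a possibly nondeterministic Turing machine with tape cells $0,1,2,\dots$. It starts at cell $0$ of a blank tape and cannot move left from that cell. It \emph{halts} (within $k$ moves) if some finite sequence of (at most $k$) moves leads to its halting state.

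\section{Main results}
We begin with condition \eqref{eq:c2}.

\begin{theorem}\label{thm:main}
Let $0<a<1$. There is an algorithm which, given a machine $M$, produces a finite step function $p:[0,\infty)\to(a,2)$ with rational values and jump points in $\K$, such that
\begin{equation}\label{eq:shape}
p=1\text{ outside }[8,22),\qquad p\ge1\text{ outside }[8,9),\qquad p\text{ is constant on }[8,9),
\end{equation}
and the following hold:
\begin{enumerate}
\item[(1)] if $M$ does not halt, then $p$ is identified in $\cQ_0$;
\item[(2)] if $M$ halts, then a continuum of bounded step functions $q\in\cQ_0$ satisfy \eqref{eq:HH}.
\end{enumerate}
\end{theorem}

The machines that do not halt cannot be listed by an algorithm. This gives the next statement, in which $\cQ$ may be the class of positive right analytic functions of exponential order used in \cite{HYZ}.

\begin{corollary}\label{cor:re}
Let $0<a<1$, and let $\cQ\subset\cQ_0$ contain all bounded positive step functions. Among the finite step functions $p>a$ with rational values and jump points in $\K$, those identified in $\cQ$ do not form a recursively enumerable set. In particular, identification in $\cQ$ is undecidable.
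\end{corollary}

Thus any effective list of sufficient conditions for identification, each of which can be confirmed by a finite computation, misses an identified function of the form \eqref{eq:shape}. With rational jump points we obtain a quantitative bound.

\begin{theorem}\label{thm:rat}
Let $0<a<1$. There is a polynomial time algorithm which, given a machine $M$ and an odd integer $L\ge3$ in binary, produces a function $p$ as in Theorem \ref{thm:main}, but with rational jump points and with ``halt'' replaced by ``halt within $L-2$ moves''.

Consequently, for finite step functions $p>a$ with rational values and rational jump points written in binary, it is $\mathrm{NEXP}$-hard to decide whether $p$ fails to be identified in $\cQ_0$. No polynomial time algorithm decides this.
\end{theorem}

The last sentence depends on no unproved hypothesis. We do not know whether the problem with rational jump points is decidable.

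We next consider the range conditions $p\ge a$, $q>b$. Put $f(x)=x^n-x^m$. This function decreases strictly on $[0,x_0]$ and increases strictly on $[x_0,\infty)$.

\begin{theorem}\label{thm:border}
Let $0\le b\le x_0\le a\le1$.
\begin{enumerate}
\item[(1)] If $f(a)\ge f(b)$, then every step function $p\ge a$ of exponential order with $p(0)=1$ is identified in $\cQ_b$.
\item[(2)] If $f(a)<f(b)$, then there is an algorithm which, given a machine $M$, produces a finite sum
\[R(\lambda)=1+\sum_i r_ie^{-\lambda d_i},\qquad r_i\in\Q,\quad 0<d_i\in\K,\]
such that $R=H_{n,m}(p,\cdot)$ for a bounded step function $p>a$ with $p(0)=1$. If $M$ does not halt, then $p$ is identified in $\cQ_0$, hence in $\cQ_b$. If $M$ halts, then a continuum of bounded step functions in $\cQ_b$ have the ratio $R$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (1) rests on the identity $f(p)=f(q)$ at a first disagreement, found in \cite[Lemma 3.4]{HYZ}, and is included to show that part (2) is sharp. The pair $(a,b)=(1,0)$ is condition \eqref{eq:c2}. The pair $(x_0,x_0)$ is condition \eqref{eq:c1}, with the strict and weak inequalities exchanged. They are the two ends of the curve $f(a)=f(b)$, and undecidability begins as soon as this curve is crossed. In part (2), unlike in Theorem \ref{thm:main}, $p$ may have infinitely many steps. Its finite description is the ratio $R$.
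\end{remark}

Section 3 contains the proofs. The appendix treats finite step functions of small total variation, for which identification has a simple criterion.

\section{Proofs of Theorems \ref{thm:main}, \ref{thm:rat} and \ref{thm:border}}

\subsection{Technical preparations}
We work with $u=p^m$ and $v=q^m$, both extended by zero to $(-\infty,0)$. Put
\[\gamma=n/m,\qquad g(y)=y^\gamma-y\quad(y\ge0),\qquad y_0=x_0^m,\qquad \kappa=-g(y_0)=y_0(1-1/\gamma).\]
Then $f(x)=g(x^m)$, and $g$ is strictly convex, with $g(0)=g(1)=0$ and minimum $-\kappa$. Let $\varphi:[-\kappa,\infty)\to[y_0,\infty)$ be the inverse of its increasing branch. The equation $g(y)=z$ has one positive solution if $z\ge0$, two if $-\kappa<z<0$, and none if $z<-\kappa$.

For a step function $p$ and $d>0$, let $\mu_d$ and $\nu_d$ be the jumps of $u$ and of $g(u)$ at $d$. Define
\[\cT v(t):=\sum_{d>0}\Big(\nu_d\,v(t-d)-\mu_d\,g(v(t-d))\Big).\]
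On a bounded interval, only finitely many terms are non-zero.

\begin{lemma}\label{lem:delay}
Let $p$ be a step function and $q\in\cQ_0$. Then \eqref{eq:HH} holds if and only if
\begin{equation}\label{eq:delay}
g(v(t))=\cT v(t)
\end{equation}
for almost every $t\ge0$. Moreover, $g(u)=\cT u$ everywhere.
\end{lemma}

\begin{proof}
We have $H_{n,m}(p,\cdot)-1=\widehat{g(u)}/\widehat u$, and likewise for $q$. So \eqref{eq:HH} is equivalent to the convolution identity $u*g(v)=g(u)*v$. Since
\[u=\one_{[0,\infty)}+\sum_d\mu_d\one_{[d,\infty)},\qquad g(u)=\sum_d\nu_d\one_{[d,\infty)},\]
this identity says that $\int_0^t(g(v)-\cT v)=0$ for all $t$. The last statement follows by taking $q=p$ and using right continuity.
\end{proof}

\begin{lemma}\label{lem:prop}
Let $0\le b\le x_0\le a\le1$ with $f(a)\ge f(b)$, and let $T\ge0$. Suppose that $p$ is a step function with $p\ge a$ on $[T,\infty)$, that $q\in\cQ_b$ satisfies \eqref{eq:HH}, and that $q=p$ a.e.\ on $[0,T)$. Then $q=p$ a.e.
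\end{lemma}

\begin{proof}
Take $d_1>0$ such that $p$ is constant on $[0,d_1)$. Then $\cT v=\cT u$ a.e.\ on $[T,T+d_1)$, so $f(q)=f(p)$ a.e.\ there. At a point where $b<q<x_0$ we would have $f(q)<f(b)\le f(a)\le f(p)$. Hence $q\ge x_0$, and so $q=p$, a.e.\ on this interval. Now repeat the argument with $T+d_1$ in place of $T$.
\end{proof}

The next lemma will keep solutions of \eqref{eq:delay} alive for all time. Put $c=\varphi(\kappa)$. As $g(2)\ge g'(1)=\gamma-1>\kappa$, we have $1<c<2$. Let
\[\psi(y)=\kappa(y-1)-(c-1)g(y).\]

\begin{lemma}\label{lem:psi}
There is $c'\in(c,2)$ such that $|\psi(y)-\psi(z)|\le\kappa(1-y_0/2)$ for all $y,z\in[y_0,c']$.
\end{lemma}

\begin{proof}
The function $\psi$ is concave and vanishes at $1$ and $c$. So its minimum on $[y_0,c]$ is $\psi(y_0)=\kappa(c-1)-\kappa(1-y_0)$. Its maximum is attained in $[1,c]$, where $g\ge0$, and is therefore at most $\kappa(c-1)$. The oscillation on $[y_0,c]$ is thus at most $\kappa(1-y_0)$, and the claim follows by continuity.
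\end{proof}

\subsection{Rules and machines}
Where $x_0<p<1$, a solution of \eqref{eq:delay} can switch to the second root. We shall arrange that the set of points where it does so must obey a rule of the following kind.

\begin{definition}
A \emph{rule} consists of a finitely supported function $w:(-1,1)\to\Z$ and a step function $\beta:[0,1)\to\Z$ with finitely many jumps. For a measurable set $E\subset[0,1)$, put
\[S_E(x)=\sum_d w(d)\one_E(x-d),\qquad x\in\R.\]
We call $E$ \emph{admissible} if $S_E(x)\ge\beta(x)$ for almost every $x\in E$.
\end{definition}

A set is \emph{elementary} if it is a finite union of intervals $[x,y)$. For an elementary admissible set, the inequality holds at every point of the set, by right continuity.

\begin{proposition}\label{prop:rule}
Let $M$ be a machine and $L\in\{3,5,7,\dots\}\cup\{\infty\}$. One can compute a rule, with the support of $w$ and the jump points of $\beta$ in $\K$, such that:
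\begin{enumerate}
\item[(1)] if $M$ does not halt within $L-2$ moves, then every admissible set is null;
\item[(2)] if $M$ halts within $L-2$ moves, then there is a continuum of elementary admissible sets.
\end{enumerate}
For $L=\infty$ the number of moves is unrestricted. For $L<\infty$ all these points are rational, and the computation takes time polynomial in the size of $M$ and in $\log L$.
\end{proposition}

We first lay out computations on the circle $\R/\Z$, which we identify with $[0,1)$. Put
\[(\theta_1,\theta_2)=\begin{cases}(2^{1/3}-1,\ 2^{2/3}-1),&L=\infty,\\ (L^{-2},\ L^{-1}),&L<\infty.\end{cases}\]
The rotations by $\theta_1,-\theta_1,\theta_2,-\theta_2$ are called east, west, north and south.

A \emph{tile} has one side in each of these directions, and each side is either closed or coloured. Let $s_0$ and $h$ be the initial and halting states of $M$, and let $\square$ be the blank symbol. In the table, $\sigma,\sigma'$ are tape symbols and $s,s'$ are states. There is one move tile for each instruction $(s,\sigma)\to(s',\sigma',\pm)$ of $M$.
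\[
\begin{array}{l|c|c|c|c}
&\text{south}&\text{north}&\text{west}&\text{east}\\\hline
\text{start}&\text{closed}&\square&\mathsf{start}&\mathsf{start}\\
\text{copy}&\sigma&\sigma&\circ&\circ\\
\text{move }(+)&(s,\sigma)&\sigma'&\circ&(s',+)\\
\text{move }(-)&(s,\sigma)&\sigma'&(s',-)&\circ\\
\text{entry }(+)&\sigma&(s',\sigma)&(s',+)&\circ\\
\text{entry }(-)&\sigma&(s',\sigma)&\circ&(s',-)\\
\text{stop}&\sigma\text{ or }(h,\sigma)&\text{closed}&\mathsf{stop}&\mathsf{stop}
\end{array}
\]
Each tile is made in three types, left, middle and right, and the type is appended to its south and north colours. In the left type the west side is closed, and in the right type the east side is closed. A tile is discarded if this would erase a colour $(s',\pm)$. In the left start tile, $\square$ is replaced by $(s_0,\square)$. Finally, each tile is made in four copies, marked with a horizontal bit and a vertical bit.

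Suppose that the side of a tile $\tau$ in the direction $\theta$ is coloured. Let $\cN(\tau,\theta)$ be the set of tiles that have this colour on the side in the direction $-\theta$, and whose bits differ from those of $\tau$ exactly in the bit belonging to $\theta$. Note that $\tau\notin\cN(\tau,\theta)$. A \emph{patch} is a family $(E_\tau)$ of pairwise disjoint measurable subsets of the circle such that
\begin{equation}\label{eq:patch}
E_\tau+\theta\subset\bigcup_{\tau'\in\cN(\tau,\theta)}E_{\tau'}\qquad\text{for each coloured side $\theta$ of each tile $\tau$.}
\end{equation}
We say that the points of $E_\tau$ carry the tile $\tau$. Some points may carry no tile.

\begin{lemma}\label{lem:patch}
If the union of some patch has positive measure, then $M$ halts within $L-2$ moves. If $M$ halts within $L-2$ moves, then there is a continuum of patches made of elementary sets.
\end{lemma}

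\begin{proof}
Take a patch and a direction $\theta$. Consider the points from which one can walk forever in the direction $\theta$, crossing only coloured sides. Divide them into sets $Z_0,Z_1$ according to the bit belonging to $\theta$. These sets are disjoint and measurable, with $Z_0+\theta\subset Z_1$ and $Z_1+\theta\subset Z_0$. If $L<\infty$, then $\theta$ has odd order, so both sets are empty. If $L=\infty$, they have the same measure, which is $0$ or $1$ because the rotation by $2\theta$ is ergodic. So both are null. (This argument is classical, see \cite[Example 1.4]{BBLW}.) Delete these null sets, for all four directions, together with their translates by $\Z\theta_1+\Z\theta_2$. What remains is a patch in which every walk in a fixed direction reaches a closed side.

If the union had positive measure, some point still carries a tile. From it, walk west to a closed side, which belongs to a left tile. Then walk south to a closed side. Types are preserved in vertical steps, so we arrive at a point $x$ carrying a left start tile. Walking east from $x$, we find start tiles at $x+i\theta_1$, $0\le i\le W$, of types left, middle, \dots, middle, right. Call the sequence $x+i\theta_1+j\theta_2$, $0\le i\le W$, row $j$. The north colours of row $0$ spell the initial configuration of $M$.

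Suppose that the north colours of row $j$ spell a configuration reached in $j$ moves, all cells beyond $W$ being blank. By \eqref{eq:patch}, row $j+1$ carries tiles of the same types, with these south colours. None of them is a start tile. By \eqref{eq:patch} and disjointness, adjacent tiles in this row have matching sides. So either all of them are stop tiles or none is. In the first case the configuration has the state $h$. In the second case the row contains exactly one move tile, above the head. A colour $(s',\pm)$ always joins a move tile to an entry tile. Hence there is exactly one entry tile, at the cell to which the head moves, and all other tiles are copy tiles. The north colours of row $j+1$ then spell a configuration reached in $j+1$ moves.

The walk north from $x$ ends, so some row $k+1$ consists of stop tiles, and $M$ halts in $k$ moves. If $L<\infty$, the point $x+L\theta_2=x$ carries a start tile, whereas rows $1,\dots,k+1$ contain none. Thus $k\le L-2$.

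Conversely, take a halting run with $k\le L-2$ moves. Its head stays in the cells $0,\dots,k$. The run therefore gives a matching arrangement of tiles on the square $0\le i,j\le k+1$, with all outer sides closed and with the bits $(i,j)$ modulo $2$. The points $i\theta_1+j\theta_2$ are distinct on the circle. For $L<\infty$ this holds because $i,j<L$, and for $L=\infty$ because $1,2^{1/3},2^{2/3}$ are linearly independent over $\Q$. For every small $\eta>0$, we obtain a patch by placing the tile at $(i,j)$ on the arc $i\theta_1+j\theta_2+[0,\eta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rule}]
Number the tiles $1,\dots,N$, and let $k_\tau$ be the number of coloured sides of $\tau$. For measurable sets $E_\tau\subset[0,1)$ and $x\in[0,1)$, put
\begin{equation}\label{eq:Stau}
S_\tau(x)=\sum_{\theta}\sum_{\tau'\in\cN(\tau,\theta)}\Big(\one_{E_{\tau'}}(x+\theta)+\one_{E_{\tau'}}(x+\theta-\operatorname{sgn}\theta)\Big)-5N\sum_{\tau'\ne\tau}\one_{E_{\tau'}}(x).
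\end{equation}
Here $\theta$ runs over the coloured sides of $\tau$, and the additions are in $\R$. The expression in large brackets is the indicator that $x+\theta$ modulo $1$ lies in $E_{\tau'}$.

We claim that $(E_\tau)$ is a patch if and only if $S_\tau\ge k_\tau$ on $E_\tau$ for all $\tau$. Indeed, the double sum is at most $4N$, so these inequalities force disjointness. For disjoint sets, the last sum vanishes on $E_\tau$ and each $\theta$ contributes at most $1$. The inequalities then say exactly \eqref{eq:patch}.

Next we merge the sets into one. Let $\omega=4^{-N-1}$ and $I_\tau=\omega(4^\tau+[0,1))\subset[0,1)$. Each term of \eqref{eq:Stau} has the form $z\one_{E_{\tau'}}(x+e)$, with $z\in\Z$, $|e|<1$ and $\tau'\ne\tau$. Starting from $w=0$, for each $\tau$ and each such term add $z$ to the value of $w$ at $-\omega(4^{\tau'}-4^\tau+e)$. Put $\beta=k_\tau$ on $I_\tau$, and $\beta=1+\sum|w|$ outside these intervals.

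When $S_E$ is evaluated at $\omega(4^i+x)\in I_i$, the term just described looks at the point $\omega(4^i+4^{\tau'}-4^\tau+x+e)$. As $-1<x+e<2$, this point can lie in $I_j$ only if $4^i+4^{\tau'}=4^\tau+4^j$. Since $\tau'\ne\tau$, this forces $i=\tau$ and $j=\tau'$. Consequently
\[S_E\big(\omega(4^\tau+x)\big)=S_\tau(x)\qquad\text{for }E=\bigcup_i\omega(4^i+E_i).\]
The inequality $S_E\ge\beta$ is impossible outside the intervals $I_\tau$. So it holds at every point of a measurable set $E$ exactly when $E$ has the displayed form for a patch $(E_i)$.

If $E$ is admissible, delete the null set where the inequality fails, together with its translates by the countable group generated by the support of $w$. The inequality then holds at every remaining point. Both assertions now follow from Lemma \ref{lem:patch}. The number $N$ is polynomial in the size of $M$, and for $L<\infty$ all numbers above have $O(N+\log L)$ binary digits. This gives the bound on the running time.
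\end{proof}

\subsection{Step functions that enforce a rule}\label{sec:gadget}
Fix a rational $p_1\in(x_0,1)$, and let $q_1\in(0,x_0)$ satisfy $f(q_1)=f(p_1)$. Put
\[\rho=-f(p_1)\in(0,\kappa),\qquad \Delta=p_1^m-q_1^m\in(0,1),\]
and fix a rational $\delta$ with $0<2\delta<\kappa-\rho$. Given a rule, let $B\ge1$ be the least integer bounding each of $\sum|w|$, $\sup|\beta|$ and the total variation of $\beta$. Let $\epsilon=\delta/B$, and define
\begin{equation}\label{eq:Phi}
\Phi(t)=\begin{cases}
-\rho,&8\le t<9,\\[2pt]
\Delta^{-1}\Big[\epsilon\Big(B-\sum_{d\le t-13}w(d)\Big)+(\kappa+\delta)\one_{[13,15)}(t)\Big],&11\le t<15,\\[4pt]
\epsilon\big(B-\beta(t-21)+\frac12\big),&21\le t<22,\\[2pt]
0,&\text{otherwise}.
\end{cases}
\end{equation}
This function is non-negative outside $[8,9)$ and has at most $2B+7$ jumps. Put $p=p_1$ on $[8,9)$. On each step of $\Phi$ in $[11,15)\cup[21,22)$, let $p$ be a rational constant with $p\ge1$ and $|f(p)-\Phi|\le\epsilon/(100B)$, found by bisection. Put $p=1$ elsewhere. Then $p$ satisfies \eqref{eq:shape}, and the rounding error $r=g(u)-\Phi$ satisfies
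\begin{equation}\label{eq:round}
\sup|r|+\operatorname{Var}(r)\le\frac{(4B+15)\,\epsilon}{100B}<\frac\epsilon4 ,
\end{equation}
where $\operatorname{Var}$ denotes the total variation on $[0,\infty)$.

The idea is as follows. If $q$ switches from $p_1$ to $q_1$ at time $8+x$, then the large jump of $p$ at $13$ brings $\cT v(21+x)$ very close to $-\kappa$. The small jumps decide on which side of $-\kappa$ it falls, and so whether \eqref{eq:delay} can be solved at that time.

\begin{proposition}\label{prop:gadget}
For $p$ given above, we have the following properties.
\begin{enumerate}
\item[(1)] If a positive measurable function $v$ satisfies \eqref{eq:delay} a.e.\ on $[0,24)$, then $v=u-\Delta\one_{8+E}$ a.e.\ on $[0,16)$ for an admissible set $E$.
\item[(2)] If $E$ is elementary and admissible, then there is a step function $v_E$ which solves \eqref{eq:delay} on $[0,24)$, equals $u-\Delta\one_{8+E}$ on $[0,16)$, and takes values in $[y_0,\varphi(\kappa+4\delta)]$ on $[16,24)$.
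\end{enumerate}
\end{proposition}

\begin{proof}
The first jump of $p$ is at $8$. On $[0,8)$, equation \eqref{eq:delay} says $g(v)=0$, that is, $v=1=u$. On $[8,16)$ it then says $g(v)=g(u)$. This means $v\in\{p_1^m,q_1^m\}$ on $[8,9)$, and $v=u$ on $[9,16)$. So, up to null sets, the positive solutions on $[0,16)$ are exactly the functions $u-\Delta\one_{8+E}$ with $E\subset[0,1)$ measurable.

For such a solution and $16\le t<24$, subtracting $\cT u=g(u)$ gives
\[\cT v(t)=G_E(t):=g(u(t))-\Delta\sum_d\nu_d\one_E(t-8-d).\]
Read off the jumps of $\Phi$ from \eqref{eq:Phi}, noting that those in $[21,22]$ do not contribute to the sum. By \eqref{eq:round}, $G_E(t)$ differs by less than $\epsilon/4$ from
\begin{equation}\label{eq:G}
\begin{split}
\Phi(t)&+\rho\Delta\one_E(t-16)-\rho\Delta\one_E(t-17)-\delta\one_E(t-19)+\epsilon S_E(t-21)\\
&-(\kappa+\delta)\one_E(t-21)+\Big(\kappa+2\delta-\epsilon\sum_dw(d)\Big)\one_E(t-23).
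\end{split}
\end{equation}
The term $\epsilon S_E(t-21)$ vanishes outside $(20,23)$ and is at most $\delta$ in absolute value. It follows that $G_E\le\kappa+4\delta$ on $[16,24)$, and that $G_E\ge-\rho-2\delta>-\kappa$ on $[16,24)\setminus(21+E)$. For $t=21+x$ with $x\in E$, expression \eqref{eq:G} equals
\[-\kappa+\epsilon\big(S_E(x)-\beta(x)+\tfrac12\big).\]
As $S_E(x)-\beta(x)$ is an integer, we conclude that
\[G_E(21+x)\ge-\kappa\quad\Longleftrightarrow\quad S_E(x)\ge\beta(x),\qquad x\in E.\]
Since $g\ge-\kappa$, this proves (1). For (2), put $v_E=\varphi(G_E)$ on $[16,24)$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:rat}]
We first choose $p_1$ and $\delta$. Let $u^*=1+(c-1)\one_{[13,15)}$ on $[0,\infty)$, and let $\mu_d^*,\nu_d^*$ be the jumps of $u^*$ and of $g(u^*)=\kappa\one_{[13,15)}$. By \eqref{eq:Phi} and \eqref{eq:round}, for every rule,
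\[\sup|g(u)-g(u^*)|\le\rho+\kappa\Big(\frac1\Delta-1\Big)+\frac{4\delta}\Delta,\qquad \sum_{d\ne13,15}|\nu_d|\le2\rho+\frac{9\delta}\Delta .\]
Both bounds tend to zero as $p_1\uparrow1$ and $\delta\downarrow0$, because then $\rho\to0$ and $\Delta\to1$. Moreover, $u=\varphi(g(u))$, and $\varphi$ is Lipschitz on $[-\kappa/2,\infty)$. So $\sup|u-u^*|$ and $\sum_{d\ne13,15}|\mu_d|$ also tend to zero, uniformly in the rule. In particular, the jumps at $13$ and $15$ converge. We can therefore fix $p_1>a$ and $\delta$, depending only on $n,m,a$, such that for every rule
\begin{equation}\label{eq:small}
u\le c',\qquad\varphi(\kappa+4\delta)\le c',\qquad\sum_d\Big(2|\nu_d-\nu_d^*|+g(2)|\mu_d-\mu_d^*|\Big)\le\frac{\kappa y_0}2,
\end{equation}
where $c'$ comes from Lemma \ref{lem:psi}.

Take the rule from Proposition \ref{prop:rule}, with $L=\infty$ for Theorem \ref{thm:main}, and let $p$ be the function of Section \ref{sec:gadget}. Its values are rational and lie in $(a,2)$, and its jump points lie in $\K$, or in $\Q$ if $L<\infty$. The numbers $\kappa,\rho,\Delta$ are fixed and algebraic, and the order on $\K$ is computable. So $p$ can be computed, in polynomial time if $L<\infty$.

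Suppose that $M$ does not halt within $L-2$ moves, and that $q\in\cQ_0$ satisfies \eqref{eq:HH}. Lemma \ref{lem:delay} and Propositions \ref{prop:gadget}(1) and \ref{prop:rule}(1) give $q=p$ a.e.\ on $[0,16)$. Lemma \ref{lem:prop}, applied with the bounds $1$ and $0$, gives $q=p$ a.e.

Suppose now that $M$ halts within $L-2$ moves, and let $E$ be elementary and admissible. We continue $v=v_E$ to the half-line. Assume that, for some $T\ge24$, $v$ is a step function solving \eqref{eq:delay} on $[0,T)$, with
\[0<v\le c'\ \text{ on }[0,T),\qquad v\ge y_0\ \text{ on }[9,T).\]
For $T=24$ this holds by Proposition \ref{prop:gadget}(2) and \eqref{eq:small}. For $T\le t<T+8$, the value $\cT v(t)$ involves only earlier values of $v$, taken at times less than $T$. These satisfy $|v|\le2$ and $|g(v)|\le g(2)$. So \eqref{eq:small} gives
\[\big|\cT v(t)-\psi(v(t-13))+\psi(v(t-15))\big|\le\frac{\kappa y_0}2 .\]
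Both $t-13$ and $t-15$ lie in $[9,T)$, and Lemma \ref{lem:psi} yields $|\cT v(t)|\le\kappa$. We may thus put $v(t)=\varphi(\cT v(t))\in[y_0,c]$, which extends the assumption from $T$ to $T+8$. By induction and Lemma \ref{lem:delay}, $q=v^{1/m}$ is a step function with values in $[q_1,2)$ which satisfies \eqref{eq:HH}. Different sets $E$ give different functions $q$, so Proposition \ref{prop:rule}(2) provides a continuum of them.

It remains to prove the second paragraph of Theorem \ref{thm:rat}. Take a language in $\mathrm{NEXP}$ and a nondeterministic exponential time machine for it. Given a word $z$, we build in polynomial time a machine $M_z$ which writes $z$, simulates that machine, and halts only on acceptance. We also write down an odd $L$, with polynomially many digits, such that $L-2$ exceeds the length of every halting run of $M_z$. Then $z$ is in the language exactly when the function built from $(M_z,L)$ is not identified. This proves hardness. Finally, $\mathrm P\subsetneq\mathrm{EXP}\subset\mathrm{NEXP}$ by the time hierarchy theorem, see \cite[Chapter 3]{AB}.
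\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:border}]
Part (1) is Lemma \ref{lem:prop} with $T=0$.

For (2), note that $f(a)<f(b)$ forces $a<1$ and $b<x_0$. Fix a rational $p_1\in(a,1)$ with $f(p_1)<f(b)$, so that $q_1>b$. Fix $\delta$ as in Section \ref{sec:gadget}, and carry out that construction for the rule attached to $M$ and $L=\infty$. Now $\Delta$ need not be close to $1$, so we need a different continuation beyond time $24$.

Let $\mu,\nu$ be the signed measures with masses $\mu_d,\nu_d$ at the points $d$, and let $K$ be the restriction of $\nu-\mu*\nu$ to $[0,24)$. It consists of finitely many rational masses at points of $\K\cap[8,24)$. Write $\|K\|$ for the sum of their absolute values. On $[0,24)$, equation \eqref{eq:delay}, which reads $g(v)=\nu*v-\mu*g(v)$, is equivalent to $g(v)=K*v$. Indeed, either equation gives $g(v)=\nu*v$ on $[0,16)$, and hence $\mu*g(v)=\mu*\nu*v$ on $[0,24)$.

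By \eqref{eq:Phi} and Proposition \ref{prop:gadget}(2), there is an integer $A\ge2$, independent of $M$, such that $u$ and all the functions $v_E$ take values in $[1/A,A]$ on $[0,24)$. Compute an integer $\Lambda$ with
\begin{equation}\label{eq:Lambda}
\Lambda^{1/\gamma}\ge A,\qquad\Lambda^{1-1/\gamma}\big(A^{-1}-A^{-\gamma}\big)\ge A(1+\|K\|),
\end{equation}
and put
\[R(\lambda)=1+\int e^{-\lambda t}K(dt)+\Lambda e^{-24\lambda}.\]
A function $q\in\cQ_0$ has the ratio $R$ if and only if
\begin{equation}\label{eq:R}
g(v(t))=K*v(t)+\Lambda v(t-24)\qquad\text{for a.e.\ }t\ge0 .
\end{equation}

We claim that every step function which solves \eqref{eq:R} on $[0,24)$, with values in $[1/A,A]$, extends to a bounded step solution with $v\ge1$ on $[24,\infty)$. Let $\ell_0=1$ and $\ell_{k+1}=(\Lambda\ell_k)^{1/\gamma}$. This sequence increases to $\Lambda^{1/(\gamma-1)}$. We advance by intervals of length $8$, keeping
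\[\ell_k/A\le v\le A\ell_k\qquad\text{on }[24k,24k+24).\]
Let $t$ lie in $[24k,24k+24)$ with $k\ge1$, and write $\ell=\ell_k\ge\Lambda^{1/\gamma}$. By the bounds on the earlier values, the right side of \eqref{eq:R} lies between $\ell^\gamma/A-\|K\|A\ell$ and $A\ell^\gamma+\|K\|A\ell$. From \eqref{eq:Lambda} and $A^\gamma-A\ge A^{-1}-A^{-\gamma}$ we get
\[\ell/A\ge1,\qquad g(\ell/A)\le\ell^\gamma/A-\|K\|A\ell,\qquad g(A\ell)\ge A\ell^\gamma+\|K\|A\ell .\]
Applying $\varphi$ to the right side of \eqref{eq:R} thus defines $v(t)\in[\ell/A,A\ell]$, and the claim follows.

Apply the claim to the restriction of $u$ to $[0,24)$, and now let $p$ denote the $m$-th root of the extension. This is a bounded step function with ratio $R$, with $p\ge p_1>a$, and with $p\ge1$ outside $[8,9)$. Suppose that $M$ does not halt. If $q\in\cQ_0$ has the ratio $R$, then $q^m$ satisfies the hypothesis of Proposition \ref{prop:gadget}(1), so $q=p$ a.e.\ on $[0,16)$ by Proposition \ref{prop:rule}(1). Lemma \ref{lem:prop} gives $q=p$ a.e. If $M$ halts, apply the claim to the functions $v_E$. This yields a continuum of bounded step functions $q\ge q_1>b$ with ratio $R$.
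\end{proof}

\section{Appendix: a decidable special case}
In Theorem \ref{thm:main} the dip of $p$ below $1$ is as shallow as we please, but the rise on $[13,15)$ has a height bounded away from zero. Some such feature is unavoidable.

\begin{proposition}
Let $p$ be a positive finite step function with $p(0)=1$ and
\[\operatorname{Var}(p^m)\le\frac{\kappa}{\kappa+c\,g'(c)} .\]
Then $p$ is identified in $\cQ_0$ if and only if $p\ge1$.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{thm:border}(1). For necessity, note that convexity gives $\kappa\le g'(c)\min\{c-1,1-y_0\}$. Hence $y_0<u<c$ on $[0,\infty)$, and $|\nu_d|\le g'(c)|\mu_d|$. Whenever the earlier values of $v$ lie in $[0,c]$, we thus have
\[|\cT v(t)|\le\sum_d\big(c|\nu_d|+\kappa|\mu_d|\big)\le\kappa .\]
Suppose that $p$ takes a value below $1$, and let $d_1$ be its first jump point. Choose an interval $[T,T')$ of length at most $d_1$ on which $u$ is a constant below $1$. Put $v=u$ on $[0,T)$, and on $[T,T')$ let $v$ be the root of $g(v)=g(u)$ in $(0,y_0)$. Then \eqref{eq:delay} holds on $[0,T')$. By the last display, the formula $v=\varphi(\cT v)$ continues this solution, with values in $[y_0,c]$, over successive intervals of length $d_1$. By Lemma \ref{lem:delay}, $q=v^{1/m}$ satisfies \eqref{eq:HH}, and it differs from $p$ on $[T,T')$.
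\end{proof}

\end{document}
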